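# A Short Proof that Catastrophic Overfitting Exists on Any Well Separated Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier exhibits Catastrophic Overfitting (CO) when it withstands the attack used in training but fails on other perturbations of the same size. The main theorem of *A Mechanistic View of Catastrophic Overfitting* provides such classifiers, with vanishing training loss, for every well separated dataset and every number of randomly initialized Projected Gradient Descent (PGD) steps. Its proof determines which initializations get trapped by the attack dynamics. We obtain the same bound, for the same model, from one pointwise inequality and one union bound. The argument covers every step-size schedule of total length at least the adversarial budget. We also settle the boundary case in which two perturbation boxes touch. Finally, we give a second proof of the existence of CO, for a genuine ReLU network, in which no trajectory is followed at all.

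## 1 Introduction

Adversarial Training (AT) fits a classifier to perturbed inputs, usually produced by a few steps of PGD (Madry et al., 2018). The classifier may learn to defeat that particular attack without becoming robust. This is Catastrophic Overfitting (CO), first reported for single-step attacks (Wong et al., 2020).

Two natural remedies are to start the attack at a random point and to run more steps. Both can fail in experiments (Andriushchenko & Flammarion, 2020; He et al., 2023). The paper *A Mechanistic View of Catastrophic Overfitting*, cited below as [MV], shows that even together they leave non-robust solutions with arbitrarily small training loss [MV, Thm 5.3 and Cor. 5.4]. The proof first works out the PGD dynamics on a two-point dataset and then transfers the analysis to general data. This suggests a first question:

> **Q1:** *How much of the PGD dynamics does the theorem really need?*

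The model in that theorem is discontinuous, and its hypothesis lets the perturbation boxes of two samples touch. Hence a second question:

> **Q2:** *Does the result hold when boxes touch, and for an actual neural network?*

For **Q1**, a single fact is enough: outside a thin slab, the attack moves in a fixed direction. For **Q2**, the existence of CO holds in both senses. The numerical bound for the original model, read literally on shared faces, is false for exactly three of the original step-size settings. We prove it for all the others, and give a ReLU network that satisfies a better bound without exception.

Sec. 2 recalls the setting and the existing proof. Sec. 3 answers **Q1**, Sec. 4 answers **Q2**, and Sec. 5 concludes. Complete proofs are in Sec. A, and they use no result of [MV].

**Notation:** Vectors are bold, $\boldsymbol e_j$ is the $j$th standard basis vector, $[n]=\{1,\dots,n\}$, and $\mathbb 1[\cdot]$ is an indicator. Gradients are taken as in automatic differentiation: indicators have derivative zero and $\mathrm{ReLU}'(0)=0$. We set $\mathrm{sign}(0)=0$.

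## 2 Background

We describe the attack in Sec. 2.1, the theorem in Sec. 2.2, and earlier arguments in Sec. 2.3.

### 2.1 Adversarial training and Catastrophic Overfitting

Fix a budget $\epsilon>0$ and samples $(\boldsymbol x_i,y_i)\in\mathbb R^d\times[o]$, $i\in[n]$, with $o\ge2$ classes. The dataset is *well separated* if $\|\boldsymbol x_i-\boldsymbol x_j\|_\infty\ge2\epsilon$ for all $i\ne j$. The *box* of sample $i$ is $B_i=\boldsymbol x_i+[-\epsilon,\epsilon]^d$.

Let $\mathcal L$ be the cross-entropy loss and $\boldsymbol f:\mathbb R^d\to\mathbb R^o$ a classifier. The attack on sample $i$ draws $\boldsymbol\delta^i_0$ uniformly from $[-\epsilon,\epsilon]^d$ and iterates

$$
\boldsymbol\delta^i_s=\Pi\Big(\boldsymbol\delta^i_{s-1}+\alpha_s\epsilon\,\mathrm{sign}\,\nabla_{\boldsymbol\delta}\mathcal L\big(\boldsymbol f(\boldsymbol x_i+\boldsymbol\delta^i_{s-1}),y_i\big)\Big),\qquad s\in[S],
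$$

where $\alpha_s\ge0$ and $\Pi$ clips each coordinate to $[-\epsilon,\epsilon]$. The training objective is

$$
\mathcal L_{\rm PGD}(\boldsymbol f)=\frac1n\sum_{i=1}^n\mathbb E\,\mathcal L\big(\boldsymbol f(\boldsymbol x_i+\boldsymbol\delta_S^i),y_i\big).
$$

**Definition 2.1** ($(\beta,\eta)$-CO, after [MV]). The *PGD accuracy* is the fraction of the points $\boldsymbol x_i+\boldsymbol\delta^i_S$ that are classified correctly. The *robust accuracy* is the fraction of samples whose whole box is classified correctly. A classifier exhibits $(\beta,\eta)$-CO if the former is at least $1-\beta$ and the latter is at most $\eta$.

### 2.2 The model and the theorem

For $a>0$ and $b\in\mathbb R$, put

$$
r(t)=\frac{\mathrm{ReLU}(t+a)-\mathrm{ReLU}(t)}{a},\qquad g(t)=-\mathrm{ReLU}(t+\epsilon)+(a+b)\,r(t).
$$

The function $r$ rises from $0$ to $1$ on the *ramp* $[-a,0]$ and is constant on either side. The model of [MV, Eq. (8)] is

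$$
\boldsymbol f_{a,b}(\boldsymbol z)=\sum_{i=1}^n g(z_1-x_{i1})\,\mathbb 1[\boldsymbol z\in B_i]\,\boldsymbol e_{y_i}. \tag{1}
$$

For a well separated dataset, constant step sizes $\alpha_s=1/S$ or $\alpha_s=2/S$, and $a<\epsilon/S$, Thm 5.3 of [MV] states that

$$
\mathcal L_{\rm PGD}(\boldsymbol f_{a,b})\le(o-1)\,e^{2\epsilon}\Big(e^{-b}+\frac{Sa}{2\epsilon}\Big). \tag{2}
$$

The proof there evaluates the model on the box under attack as

$$
\boldsymbol f_{a,b}(\boldsymbol x_i+\boldsymbol\delta)=g(\delta_1)\,\boldsymbol e_{y_i},\qquad\boldsymbol\delta\in[-\epsilon,\epsilon]^d. \tag{3}
$$

When the separation is strict, Eq. (3) is an identity. When boxes touch, it is a convention for their shared boundary points. We use Eq. (3) in Sec. 3, as [MV] does, and work without it in Sec. 4.

### 2.3 Current proofs and related ideas

**Explanations of CO:** CO has been linked to distorted loss surfaces (Kim et al., 2021), non-robust features (Ortiz-Jimenez et al., 2023), and weight drift that the training loss does not register (Pan, 2026). These works study trained networks. The only proof of Eq. (2) that we know is that of [MV].

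**The existing proof:** It begins with a two-point model [MV, Thm 5.1] and argues that a trajectory entering the ramp stays in a union of two intervals. It identifies the initializations that lead to this trap, and measures that set for each of the two step sizes. It then locates and evaluates the worst endpoint over the set and over its complement. Lastly, it transfers the analysis to Eq. (1) and repeats the evaluations.

**What we borrow:** From [MV] we keep the model, the reduction to one coordinate, and the observation that the attack can end to the left of zero only by visiting the ramp. Comparing two processes that agree until a rare event is the "identical until bad" method of cryptography (Bellare & Rogaway, 2006; Shoup, 2006). Sec. 4.2 is an instance of gradient masking (Papernot et al., 2017; Athalye et al., 2018). Its closest precedent is Goodfellow (2018), who uses flat pieces joined by thin ramps to hide gradients from random sampling. ReLU networks that fit separated data *robustly* are constructed by Li et al. (2022).

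## 3 CO from a union bound

In this section we answer **Q1**. Without the ramp, the logit $g$ would be affine on the box, and the attack would move right until it is clipped. Before clipping, each position of this idealized attack is a fixed translate of the uniform starting point. It therefore lies on the ramp with probability at most $a/(2\epsilon)$. The real and idealized attacks agree unless one of $S$ such events occurs.

**Theorem 3.1** (The PGD loss on any well separated dataset). *Let $\boldsymbol f_{a,b}$ be evaluated as in Eq. (3), with any $a>0$ and $b\in\mathbb R$. Then Eq. (2) holds for every $S\ge1$ and all step sizes with $\alpha_1+\dots+\alpha_S\ge1$.*

**Corollary 3.2** (Existence of CO). *Suppose also that $a<\epsilon$ and $b\ge2\epsilon$. Then the expected PGD accuracy is at least $1-Sa/(2\epsilon)$, and every point $\boldsymbol x_i-a\boldsymbol e_1$ is misclassified. Hence, for each $\beta>0$, $(\beta,0)$-CO holds with probability at least $1-Sa/(2\epsilon\beta)$. The loss $\mathcal L_{\rm PGD}(\boldsymbol f_{a,b})$ tends to zero as $a\to0$ and $b\to\infty$.*

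The schedules $\alpha_s=1/S$ and $\alpha_s=2/S$ sum to $1$ and $2$, so these statements contain Thm 5.3 and Cor. 5.4 of [MV], with the same constants.

The proof never asks what the attack does on the ramp or afterwards. For $\alpha_s=1/S$, the union of our $S$ events is the exceptional set found in [MV], but we only need it to *contain* the failures. As a result, the trapping argument, the exact measure computations, the search for worst endpoints and the auxiliary two-point theorem all disappear. So do the assumptions that the steps are equal and that $a<\epsilon/S$.

*Remark* 3.3 (The step-size condition is sharp). If $A=\sum_s\alpha_s<1$, an attack whose first coordinate starts below $-A\epsilon-a$ ends below $-a$. There $g\le0$, and the loss is at least $\log2$. The probability of such a start tends to $(1-A)/2$ as $a\to0$, so the loss does not vanish.

## 4 Touching boxes and continuous models

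We now turn to **Q2**. Sec. 4.1 treats the literal sum in Eq. (1), and Sec. 4.2 replaces it by a ReLU network. Neither is needed for Thm 3.1.

### 4.1 The literal sum on shared faces

On a shared face, Eq. (1) also includes the summand of the neighbouring sample. This is not negligible in general, because clipping sends the attack to a face with positive probability.

**Proposition 4.1** (Touching boxes). *Let the dataset be well separated, let $\sum_s\alpha_s\ge1$, and evaluate Eq. (1) literally.*

*i) Eq. (2) holds if $a+\alpha_s\epsilon<\epsilon$ for all $s$. For $a<\epsilon/S$, this covers $\alpha_s=1/S$ with $S\ge2$ and $\alpha_s=2/S$ with $S\ge3$.*

*ii) Cor. 3.2 holds with no further condition on the step sizes, the limit being taken first in $a$ and then in $b$.*

*iii) In each remaining setting of [MV], namely $(S,\alpha_s)\in\{(1,1),(1,2),(2,1)\}$, Eq. (2) fails on a two-point dataset for large $b$.*

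In these three settings, the original inequality therefore requires strict separation or the convention in Eq. (3). Thm 3.1 proves it under either.

### 4.2 A ReLU network on which the attack stands still

If we may choose the model, the existence of CO needs no dynamics. Let $0<a<\epsilon$, $b>0$ and $w=a/(2d)$. Let $\varphi$ be the continuous function with

$$
\varphi=b\ \text{ on }[0,\epsilon-w],\qquad\varphi(\epsilon-w/2)=-\epsilon,\qquad\varphi=0\ \text{ on }[\epsilon,\infty),
$$

that is affine on the two remaining intervals. Define

$$
\boldsymbol F(\boldsymbol z)=\sum_{i=1}^n\varphi\big(\|\boldsymbol z-\boldsymbol x_i\|_\infty\big)\,\boldsymbol e_{y_i}.
$$

This is a finite ReLU network. Indeed, $|u|=\mathrm{ReLU}(u)+\mathrm{ReLU}(-u)$, $\max\{u,v\}=v+\mathrm{ReLU}(u-v)$, and $\varphi$ is a constant plus a combination of three ReLUs.

**Theorem 4.2** (One network for all PGD schedules). *On any well separated dataset, $\boldsymbol F$ classifies every $\boldsymbol x_i$ correctly and has robust accuracy zero. For every $S$ and all step sizes, its expected PGD accuracy is at least $1-a/(2\epsilon)$, and*

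$$
\mathcal L_{\rm PGD}(\boldsymbol F)\le(o-1)\Big(e^{-b}+e^{\epsilon}\frac{a}{2\epsilon}\Big).
$$

This bound is smaller than that in Eq. (2) and does not depend on $S$. It also replaces the appeal to universal approximation in [MV], which by itself gives no control on the gradient signs that PGD follows.

## 5 Conclusions

The main theorem of [MV] holds because each of $S$ gradient evaluations is unlikely to meet a thin slab. This gives a proof of a few lines that applies to every schedule able to travel a distance $\epsilon$. With a flat model, only the starting point matters, and one ReLU network works for all schedules.

**Limitations and future work:** As in [MV], these results concern the existence of solutions, and do not show that training reaches them. Both models become steep as $a\to0$. Thm 4.2 also relies on gradients that vanish exactly, whereas Thm 3.1 does not. We do not revisit the phase transition or the sinusoidal model of [MV].

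## References

[MV] *A Mechanistic View of Catastrophic Overfitting.* Manuscript.

M. Andriushchenko and N. Flammarion. Understanding and improving fast adversarial training. *NeurIPS*, 2020.

A. Athalye, N. Carlini, and D. Wagner. Obfuscated gradients give a false sense of security: Circumventing defenses to adversarial examples. *ICML*, 2018.

M. Bellare and P. Rogaway. The security of triple encryption and a framework for code-based game-playing proofs. *EUROCRYPT*, 2006.

I. Goodfellow. Gradient masking causes CLEVER to overestimate adversarial perturbation size. arXiv:1804.07870, 2018.

Z. He et al. Investigating catastrophic overfitting in fast adversarial training: A self-fitting perspective. *CVPR Workshops*, 2023.

H. Kim, W. Lee, and J. Lee. Understanding catastrophic overfitting in single-step adversarial training. *AAAI*, 2021.

B. Li, J. Jin, H. Zhong, J. E. Hopcroft, and L. Wang. Why robust generalization in deep learning is difficult: Perspective of expressive power. arXiv:2205.13863, 2022.

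A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

G. Ortiz-Jimenez et al. Catastrophic overfitting can be induced with discriminative non-robust features. *TMLR*, 2023.

C. Pan. Catastrophic overfitting is weight drift the training loss cannot see. arXiv:2611.06082, 2026.

N. Papernot, P. McDaniel, I. Goodfellow, S. Jha, Z. B. Celik, and A. Swami. Practical black-box attacks against machine learning. *AsiaCCS*, 2017.

V. Shoup. Sequences of games: A tool for taming complexity in security proofs. Manuscript, version of January 2006.

E. Wong, L. Rice, and J. Z. Kolter. Fast is better than free: Revisiting adversarial training. *ICLR*, 2020.

## A Proofs

*Proof of Thm 3.1.* Fix a sample $i$, and let $t_s$ be the first coordinate of $\boldsymbol\delta^i_s$. By Eq. (3), the loss at a perturbation with first coordinate $t\in[-\epsilon,\epsilon]$ is $\ell(t)=\log\big(1+(o-1)e^{-g(t)}\big)$. We have $g(t)\ge-2\epsilon+b\,r(t)$, where $0\le r\le1$ and $r(t)=1$ for $t\ge0$. Since $\log(1+x)\le x$,

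$$
\ell(t)\le(o-1)\,e^{2\epsilon}e^{-b\,r(t)}\le(o-1)\,e^{2\epsilon}\big(e^{-b}+\mathbb 1[t<0]\big). \tag{4}
$$

Put $u_s=t_0+\epsilon(\alpha_1+\dots+\alpha_s)$, and discard the null event $t_0=-\epsilon$. On $(-\epsilon,\epsilon]\setminus[-a,0]$ we have $g'=-1$, so $\ell'>0$ and the attack steps to the right. If none of $u_0,\dots,u_{S-1}$ lies in $[-a,0]$, induction therefore gives $t_s=\min\{u_s,\epsilon\}$ for all $s\le S$. In that case $t_S\ge0$, because $u_S\ge t_0+\epsilon$. Each $u_s$ is uniform on an interval of length $2\epsilon$, so

$$
\mathbb P(t_S<0)\le\sum_{s=0}^{S-1}\mathbb P\big(u_s\in[-a,0]\big)\le\frac{Sa}{2\epsilon}. \tag{5}
$$

Take the expectation of Eq. (4) at $t=t_S$, apply Eq. (5), and average over $i$. $\square$

*Proof of Cor. 3.2.* All wrong classes have logit zero. For $t\in[0,\epsilon]$, the true class has logit $g(t)\ge a+b-2\epsilon>0$, so Eq. (5) bounds the expected PGD error. At $\boldsymbol x_i-a\boldsymbol e_1$, the true class has logit $g(-a)=a-\epsilon<0$. The claim about $(\beta,0)$-CO follows from Markov's inequality, and the limit follows from Eq. (2). $\square$

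*Proof of Prop. 4.1.* Throughout, $a<\epsilon$. Fix $i$ and keep the notation $t_s,u_s$. Almost surely the attack starts in the interior of $B_i$. Its coordinates $2,\dots,d$ never move, because the corresponding derivatives of Eq. (1) vanish.

Suppose that an iterate with $t_s>-\epsilon$ lies in $B_j$ for some $j\ne i$. Then $|x_{jk}-x_{ik}|<2\epsilon$ for all $k\ge2$. Separation forces $t_s=\epsilon$ and $x_{j1}=x_{i1}+2\epsilon$. The $j$th summand is thus evaluated at $-\epsilon$, where $g=0$ and, by our convention, $g'=0$. Hence Eqs. (1) and (3) give the same value and gradient at every iterate with $t_s>-\epsilon$.

i) From a position $t_{s-1}>-\epsilon$, a step to the left is possible only if $t_{s-1}\in[-a,0]$. It then ends at $t_s\ge-a-\alpha_s\epsilon>-\epsilon$. By induction, all iterates satisfy $t_s>-\epsilon$, and Thm 3.1 applies.

ii) If $u_0,\dots,u_{S-1}$ avoid the ramp, the attack never moves left. It then ends with $t_S\ge0$, at a correctly classified point with loss at most $(o-1)e^{2\epsilon-b}$. The complementary event has probability at most $Sa/(2\epsilon)$. For fixed $b$, the logits are bounded uniformly in $a<\epsilon$, so the contribution of this event to the expected loss vanishes as $a\to0$. Finally, $\boldsymbol x_i-a\boldsymbol e_1$ is interior to $B_i$. It lies in no other box and remains misclassified.

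iii) Take $d=1$, $o=2$, $b>0$, and the samples $(x_1,y_1)=(-\epsilon,1)$ and $(x_2,y_2)=(\epsilon,2)$. With probability $a/(2\epsilon)$, the attack on $x_2$ starts at $t_0\in(-a,0)$, where $g'=b/a>0$. Since $\alpha_1\ge1$, it moves left to $t_1=-\epsilon$, which is the shared point $z=0$.

There the wrong logit is $g(\epsilon)=a+b-2\epsilon$, with derivative $-1$. The true logit is $g(-\epsilon)=0$, with derivative $0$. A second step, if there is one, points left and is clipped. The final loss is $\log(1+e^{a+b-2\epsilon})\ge b-2\epsilon$, and so

$$
\mathcal L_{\rm PGD}(\boldsymbol f_{a,b})\ge\frac{a\,(b-2\epsilon)}{4\epsilon}.
$$

For fixed $a$, this diverges as $b\to\infty$, while the right side of Eq. (2) stays bounded. $\square$

*Proof of Thm 4.2.* A point of $B_i$ is at distance at least $\epsilon$ from every other sample. Hence $\boldsymbol F(\boldsymbol x_i+\boldsymbol\delta)=\varphi(\|\boldsymbol\delta\|_\infty)\,\boldsymbol e_{y_i}$ on the whole closed box. In particular, $\boldsymbol x_i$ is classified correctly and $\boldsymbol x_i+(\epsilon-w/2)\boldsymbol e_1$ is not.

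If $\|\boldsymbol\delta_0^i\|_\infty<\epsilon-w$, the gradient is zero and the attack never moves. It ends at a correctly classified point with loss at most $(o-1)e^{-b}$. By a union bound over coordinates, the remaining starts have probability at most $dw/\epsilon=a/(2\epsilon)$. Wherever they end, the loss is at most $(o-1)e^{\epsilon}$, because $\varphi\ge-\epsilon$. Adding the two contributions and averaging over $i$ proves the theorem. $\square$
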